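# Uniqueness of sparse mixed Legendre, Chebyshev and Gegenbauer expansions

Claude

*Autonomous unpublished manuscript*

We prove that the Legendre and Chebyshev expansions of a polynomial of degree $n$ together contain at least $\lfloor n/2\rfloor+2$ nonzero terms, and that this bound is sharp. For two Jacobi bases, a lower bound linear in $n$ holds if and only if the two parameter differences are not both integers. These results follow from a rule of signs for the interleaved orthogonal polynomials of two measures whose quotient is a Stieltjes function. The same rule shows that an even or odd sum of $M$ Legendre and Chebyshev polynomials of degree at most $2N-2$ is determined by the optimal number of $2M$ exact samples on the grid $\sin\frac{i\pi}{2N-1}$. If the grid is fine enough for given bounds on degrees and orders, then $3M$ samples determine an even or odd $M$-sparse Gegenbauer expansion of unknown nonnegative order, and $24M^3$ samples suffice when every term has its own unknown order.

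*Key words and phrases:* Legendre polynomials, Chebyshev polynomials, Gegenbauer polynomials, sparse interpolation, uncertainty principle, total positivity, rule of signs.

*AMS Subject Classifications:* 42C05, 33C45, 15B48, 65D05.

## 1 Introduction

This paper concerns polynomials which are sums of a few terms taken from several orthogonal bases at once. We ask when such a representation is unique and how many samples identify it.

For one known basis, much has been done. Prony-like methods recover sparse Chebyshev expansions from point values [13], and sparse expansions in classical orthogonal polynomials from derivative values [22, 17, 16]. For Legendre and Jacobi expansions there are also methods based on $\ell_1$-minimization [20] and on sparse Fourier techniques [10, 9].

Potts and Tasche [19] sample on the sine grid

$$x_i:=\sin t_i,\qquad t_i:=\frac{i\pi}{2N-1}\quad(i\in\mathbb Z)\tag{1.1}$$

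close to zero, where a weighted Gegenbauer polynomial $C_n^{(\alpha)}(\sin t)$ resembles an oscillation of frequency $n+\alpha$. In their Remark 2.1 they point out that Legendre sparsity is in general lost in the Chebyshev basis. In their Example 5.4 they numerically separate five Legendre and five Chebyshev polynomials by reading off the fractional parts of the frequencies. No theorem accompanies this experiment. It is not even clear that the problem has a unique solution, since the two families satisfy many linear relations, such as

$$64P_4-36P_2=35T_4-7T_2.\tag{1.2}$$

We settle both the sparsity question and the uniqueness question. If a polynomial of degree $n$ has $M_T$ Chebyshev terms and $M_P$ Legendre terms, then

$$M_T+M_P\ge\lfloor n/2\rfloor+2,\tag{1.3}$$

and every splitting of the right-hand side into two positive integers occurs (Theorem 3.3). An even or odd mixed expansion with $M$ terms of degree at most $2N-2$ is determined by $2M$ samples on the grid (1.1), and so are all its terms of degree at least $4M-2$ (Theorem 3.4). Thus admitting the second basis costs no additional sample.

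We also decide for every pair of Jacobi bases whether a linear bound like (1.3) holds (Theorem 4.6). Further, for bounded nonnegative orders and a sufficiently fine grid, the Gegenbauer orders need not be known (Theorems 4.2 and 4.5). The numbers of samples depend on $M$ only.

Uncertainty principles derived from the coherence of two bases [4, 5] give at best the square root of the dimension. Additive bounds like (1.3) are known for the Fourier transform of prime length [21], for shifted power bases [14], and for the binomial transform [2]. The last case rests on the total nonnegativity of the Pascal matrix. The Legendre–Chebyshev connection matrix has $2\times2$ minors of both signs, and we know of no earlier bound of this kind for it.

Our key observation is that positivity appears when the two bases are *interleaved* in the order of their frequencies, as $T_0,P_0,T_2,P_2,\ldots$, and are evaluated near zero. This holds in general form for two measures whose quotient is a Stieltjes function (Theorem 2.3). The closest precedents are the oscillation theorem of Gantmacher and Krein [7], which covers one orthogonal system at Gauss nodes, and the total nonnegativity of Hurwitz matrices [1, 11], which is a constant-coefficient analogue.

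All coefficients in this paper are real and all data are exact. We prove uniqueness theorems. We claim neither a noise estimate nor a fast algorithm for coefficients of arbitrary signs.

The paper is organized as follows. Section 2 establishes the rule of signs. Section 3 applies it to Legendre and Chebyshev polynomials. Section 4 treats Gegenbauer polynomials of known and unknown orders, and Jacobi polynomials. Section 5 contains examples.

## 2 Properties of interleaved orthogonal polynomials

Let $\mu$ and $\sigma$ be positive measures on $(0,\infty)$, both with infinite support. We set

$$w(y):=\int\frac{\mathrm d\sigma(t)}{y+t},\qquad \mathrm d\nu:=w\,\mathrm d\mu,\tag{2.1}$$

and assume that all moments of $\mu$ and $\nu$ are finite. Let $p_n$ and $q_n$ be the monic orthogonal polynomials of $\mu$ and $\nu$, respectively. The *interleaved system* is

$$\varphi_{2n}:=q_n,\qquad\varphi_{2n+1}:=p_n\quad(n\in\mathbb N_0).$$

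A finite set $J\subset\mathbb N_0$ is called *admissible* if, for every $i\in\mathbb N_0$, at most $i+1$ of the polynomials $\varphi_j$ $(j\in J)$ have degree at most $i$. For $J=\{j_1<\dots<j_k\}$ this means that $\deg\varphi_{j_l}\ge l-1$ for all $l$. The polynomials of a nonadmissible set are linearly dependent for reasons of dimension.

Fix $d\in\mathbb N_0$ and a quadrature rule

$$\int f\,\mathrm d\nu=\sum_{i=1}^L\omega_i f(\xi_i)\quad(\deg f\le2d),\qquad \xi_1>\dots>\xi_L\ge0,\quad\omega_i>0.\tag{2.2}$$

Necessarily $L\ge d+1$. The Gauss rule with $d+1$ nodes is an example. We write $\operatorname{lc}(F)$ for the leading coefficient of a polynomial $F$.

The first lemma uses a standard argument from the theory of Nikishin systems (see e.g. [6]).

**Lemma 2.1** *Let $F\ne0$ belong to the span of $p_n,\dots,p_{n+a-1}$, and let*

$$\widehat F(t):=\int\frac{F(y)}{y+t}\,\mathrm d\mu(y)\quad(t>0).$$

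*Then $\widehat F$ has at most $a-1$ distinct zeros. If it has exactly $a-1$, then $\widehat F(t)$ has the sign of $(-1)^n\operatorname{lc}(F)$ for large $t$. Further, every polynomial $U$ of degree at most $n$ satisfies*

$$\int FU\,\mathrm d\nu=\int U(-t)\,\widehat F(t)\,\mathrm d\sigma(t).\tag{2.3}$$

*Proof.* Let $\tau_1,\dots,\tau_a>0$ be distinct. The polynomial part of $F(y)/\prod_i(y+\tau_i)$ has degree less than $n$ and is therefore $\mu$-orthogonal to $F$. Partial fractions give

$$0<\int\frac{F(y)^2}{\prod_i(y+\tau_i)}\,\mathrm d\mu(y)=\sum_{i=1}^a\frac{F(-\tau_i)\,\widehat F(\tau_i)}{\prod_{l\ne i}(\tau_l-\tau_i)}.\tag{2.4}$$

Hence $\widehat F$ cannot have $a$ zeros.

Suppose that $\widehat F$ has the zeros $\tau_1,\dots,\tau_{a-1}$. Then $\deg F=n+a-1$, since otherwise the bound just proved would apply with $a-1$ in place of $a$. Only the last term remains in (2.4), and letting $\tau_a\to\infty$ yields the asserted sign.

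Finally, $(U(y)-U(-t))/(y+t)$ has degree less than $n$ in $y$. Hence $\int FU\,(y+t)^{-1}\mathrm d\mu=U(-t)\widehat F(t)$. Integration with respect to $\sigma$ gives (2.3). ■

Next we consider sets of consecutive indices.

**Lemma 2.2** *Let $J$ consist of $k\ge1$ consecutive indices, let $D:=\deg\varphi_{\max J}\le d$, and let $k\le D+1$. Let $R\ne0$ be a polynomial which is nonnegative at all nodes $\xi_i$. Suppose that*

$$\sum_{j\in J}c_j\varphi_j=RS$$

*with a polynomial $S$, where not all $c_j$ vanish. Then $S\ne0$ and $\deg S\ge D-k+1$.*

*If moreover $\varphi_{\max J}=p_D$, $c_{\max J}=1$ and $\deg S=D-k+1$, then $(-1)^{k-1}\operatorname{lc}(S)>0$.*

*Proof.* 1. Put $n:=\lfloor\frac12\min J\rfloor$ and $m:=\lceil\frac12\min J\rceil$. The polynomials indexed by $J$ are $q_m,\dots,q_D$ and $p_n,\dots,p_{n+a-1}$, where

$$m-a=D-k+1\ge0,\qquad m-1\le n\le D.$$

Write $RS=F+G$, where $F$ collects the terms $p_j$ and $G$ the terms $q_j$. If $\deg U\le m-1$, then $\int GU\,\mathrm d\nu=0$. Thus (2.2) and (2.3) give

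$$\sum_{i=1}^L\omega_i\,(RSU)(\xi_i)=\int U(-t)\,\widehat F(t)\,\mathrm d\sigma(t)\qquad(\deg U\le m-1).\tag{2.5}$$

2. Let $F=0$. Then $G\ne0$ and hence $S\ne0$. If $\deg S<m-a$, we may take $U=S$ in (2.5). It follows that $G=RS$ vanishes at all $L>d$ nodes, which is impossible.

3. Let $F\ne0$. Set $V(y):=\prod(y+\tau)$, where $\tau$ runs through the points at which $\widehat F$ changes sign. By Lemma 2.1, $\deg V\le a-1\le m-1$. The function $V(-t)\widehat F(t)$ has constant sign on $(0,\infty)$, apart from finitely many zeros. Since $\sigma$ has infinite support, (2.5) with $U=V$ shows that $S\ne0$.

Assume that $\deg S\le m-a$. Factor $S=S_1S_2$, where $S_2$ is the monic polynomial formed from all negative real zeros of $S$, with multiplicities. Put $U_0:=S_1V$. Then $\deg U_0\le m-1$, and

$$RSU_0=R\,S_1^2S_2V$$

is nonnegative at the nodes. Also $U_0(-t)\widehat F(t)$ has constant sign apart from finitely many zeros. By (2.5), this sign is positive.

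If $\deg U_0\le m-2$, we can insert $U(y)=y\,U_0(y)$ into (2.5). The left-hand side is then nonnegative and the right-hand side is negative. Therefore $\deg U_0=m-1$. This forces

$$\deg S=m-a,\qquad S_1=S,\qquad\deg V=a-1,$$

and proves the first assertion.

4. Under the additional assumptions we have $\operatorname{lc}(F)=1$ and $D=n+a-1$, so that $k=2a+n-m$. Letting $t\to\infty$ in $U_0(-t)\widehat F(t)>0$ and using Lemma 2.1, we obtain $(-1)^{m-1+n}\operatorname{lc}(S)>0$. Since $m+n\equiv k\pmod2$, the second assertion follows. ■

For $J=\{j_1<\dots<j_k\}\subset\{0,\dots,2d+1\}$ with $k\le d+1$, we define

$$E(J):=\det\big(\varphi_{j_l}(\xi_{k+1-i})\big)_{i,l=1}^k.$$

The rows belong to the $k$ largest nodes in increasing order.

**Theorem 2.3** *Under the assumptions (2.1) and (2.2), we have $E(J)>0$ if $J$ is admissible, and $E(J)=0$ otherwise.*

*Proof.* Only admissible sets need to be considered.

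1. Let $J$ be consecutive, with $D$ as in Lemma 2.2. For a polynomial $R$ of degree at most $k$, let $\Delta_J(R)$ be the determinant of the coefficient vectors of

$$R,\ yR,\ \dots,\ y^{D-k}R,\ \varphi_{j_1},\dots,\varphi_{j_k}$$

in the basis $1,y,\dots,y^D$. By Lemma 2.2, $\Delta_J(R)\ne0$ whenever $R\ne0$ is nonnegative at the nodes.

2. We show by induction on $k$ that $\Delta_J(1)>0$. For $k=1$ this determinant equals $1$. Let $k\ge2$ and $J':=J\setminus\{j_k\}$. If $\varphi_{j_k}=q_D$, then no other polynomial in the list has degree $D$, and $\Delta_J(1)=\Delta_{J'}(1)$.

Let $\varphi_{j_k}=p_D$. Since $\Delta_{J'}(1)\ne0$, we can subtract from $p_D$ a combination of the $\varphi_j$ $(j\in J')$ such that the difference $S$ has degree at most $D-k+1$. By Lemma 2.2 with $R=1$, the degree equals $D-k+1$, and

$$\Delta_J(1)=(-1)^{k-1}\operatorname{lc}(S)\,\Delta_{J'}(1)>0.$$

3. The polynomial $R_k(y):=\prod_{i=1}^k(\xi_i-y)$ is nonnegative at all nodes. Hence $\Delta_J(1-\theta+\theta R_k)\ne0$ for $\theta\in[0,1]$, and so $\Delta_J(R_k)>0$.

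In this determinant, replace each $\varphi_j$ by its remainder modulo $R_k$ and move the $k$ remainders to the front. The permutation and the leading coefficients of the remaining columns each contribute $(-1)^{k(D-k+1)}$. Thus $\Delta_J(R_k)$ is the determinant of the remainders in the basis $1,\dots,y^{k-1}$. Multiplication by the positive Vandermonde determinant of $\xi_k<\dots<\xi_1$ gives $E(J)>0$.

4. We pass to arbitrary admissible sets by Fekete's argument (cf. [8]), using induction first on $k$ and then on $j_k-j_1$. If $J$ is not consecutive, choose $l\notin J$ with $j_1<l<j_k$ and put $J^*:=J\cup\{l\}$. The three-term Plücker relation reads

$$E(J)\,E(J^*\setminus\{j_1,j_k\})=E(J^*\setminus\{j_1\})\,E(J\setminus\{j_k\})+E(J^*\setminus\{j_k\})\,E(J\setminus\{j_1\}).$$

The set $J^*\setminus\{j_1\}$ is admissible, because it arises from $J$ by increasing one index. Subsets of admissible sets are admissible. By induction, the second factor on the left and the first product on the right are positive, and the last product is nonnegative. Hence $E(J)>0$. ■

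Let $\operatorname{sc}(c)$ denote the number of sign changes of a finite sequence $c$ after deletion of its zeros. We obtain the following rule of signs.

**Corollary 2.4** *Let $h=\sum_jc_j\varphi_j$ with $c\ne0$, and let $D\le d$ be the largest degree of a term with $c_j\ne0$. If $k\le D+1$ and $h(\xi_1)=\dots=h(\xi_k)=0$, then*

$$\operatorname{sc}(c)\ge k.$$

*In particular, every nontrivial relation $\sum_jc_j\varphi_j=0$ with largest degree $D$ has at least $D+1$ sign changes and at least $D+2$ terms.*

*Proof.* Split the support of $c$ into its $s=\operatorname{sc}(c)+1$ maximal blocks of constant sign. Consider a counterexample with minimal $s$, so that $s\le k\le D+1$. Let $j_i$ be the last index of the $i$th block, and let $h_i$ be the sum of $|c_j|\varphi_j$ over this block.

If $\{j_1,\dots,j_s\}$ is admissible, then multilinearity and Theorem 2.3 give $\det(h_l(\xi_{s+1-i}))_{i,l=1}^s>0$. This is impossible, since $h=\pm\sum_l(-1)^lh_l$ vanishes at these nodes.

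Otherwise $e:=\deg\varphi_{j_i}\le i-2$ for some $i$. Here $i<s$, because $D\ge s-1$. Expand the signed sum of the first $i$ blocks in $q_0,\dots,q_e$. This uses at most $i-1$ indices, none larger than $j_i$. We obtain a representation of $h$ with the same $D$ and fewer blocks, contrary to minimality.

For the last assertion, take $d=D$, the Gauss rule, and $k=D+1$. ■

## 3 Sparse Legendre–Chebyshev interpolation

### 3.1 Reduction to the interleaved system

For $\alpha>-\frac12$ let $C_n^{(\alpha)}$ be the Gegenbauer polynomials, with the convention $C_n^{(0)}:=T_n$. Recall that $C_n^{(1/2)}=P_n$. An expansion has *parity* $\varepsilon\in\{0,1\}$ if the degrees of all its terms are congruent to $\varepsilon$ modulo $2$. Its *first $k$ samples* are its values at

$$x_\varepsilon,\ x_{\varepsilon+1},\ \dots,\ x_{\varepsilon+k-1}.$$

It suffices to treat one parity at a time, since $\frac12(H(x_i)\pm H(x_{-i}))$ are the samples of the even and odd parts of an arbitrary expansion $H$.

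Fix $\varepsilon$. Up to a nonzero constant, $C^{(\alpha)}_{2m+\varepsilon}(x)$ equals $x^\varepsilon G_m^{(\alpha)}(1-x^2)$, where $G_m^{(\alpha)}$ is the monic orthogonal polynomial of

$$\mathrm d\nu_\alpha(y):=y^{\alpha-1/2}(1-y)^{\varepsilon-1/2}\,\mathrm dy\quad(0<y<1).$$

For $\delta:=\beta-\alpha\in(0,1)$ we have

$$\frac{\mathrm d\nu_\alpha}{\mathrm d\nu_\beta}(y)=y^{-\delta}=\frac{\sin\pi\delta}{\pi}\int_0^\infty\frac{t^{-\delta}}{y+t}\,\mathrm dt.\tag{3.1}$$

Thus Section 2 applies with $q_m=G_m^{(\alpha)}$ and $p_m=G_m^{(\beta)}$. We call this the interleaved system of the orders $(\alpha,\beta)$.

**Lemma 3.1** *Let $\alpha\ge0$. There is a quadrature rule for $\nu_\alpha$ with positive weights and the decreasing nodes $1-x_i^2$ $(i=\varepsilon,\dots,N-1)$ which is exact up to degree $N-1-\lfloor\alpha\rfloor-\varepsilon$. For $\alpha\in\mathbb N_0$ there is such a rule which is exact up to degree $2N-2-\alpha-\varepsilon$.*

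*Proof.* The substitution $y=\cos^2t$ gives

$$\int f\,\mathrm d\nu_\alpha=\int_{-\pi/2}^{\pi/2}f(\cos^2t)\,(\cos t)^{2\alpha}(\sin t)^{2\varepsilon}\,\mathrm dt.$$

The rectangle rule with the nodes $t_i$ $(|i|\le N-1)$ is exact for polynomials in $\cos2t$ of degree at most $2N-2$. This proves the assertion for $\alpha\in\mathbb N_0$.

Let $\delta:=\alpha-\lfloor\alpha\rfloor\in(0,1)$ and $s:=t+\frac\pi2$. Then

$$(\cos t)^{2\delta}=2^{-\delta}(1-\cos2s)^\delta=a_0-\sum_{l\ge1}a_l\cos2ls.$$

All $a_l$ are positive. Indeed, the binomial series of $(1-z)^\delta$ has negative coefficients after the first and converges absolutely on $[-1,1]$, while the powers of $\cos2s$ have nonnegative cosine coefficients. Setting $s=0$ gives $a_0=\sum_{l\ge1}a_l$. Hence the partial sum $g$ with $l\le N-1$ is everywhere positive.

If $\deg f+\lfloor\alpha\rfloor+\varepsilon\le N-1$, then the factor $(\cos t)^{2\delta}$ can be replaced by $g$ without changing the integral. The rectangle rule is exact for the new integrand and yields positive weights. ■

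**Lemma 3.2** *Let $0\le\alpha<\beta<\alpha+1$. Assume that $n\le N-1-\lfloor\alpha\rfloor$, or that $\alpha\in\mathbb N_0$ and $n\le2N-2-\alpha$. Let*

$$H(x)=x^\varepsilon\sum_jc_j\,\varphi_j(1-x^2)\tag{3.2}$$

*be formed with the interleaved system of $(\alpha,\beta)$, all terms having degree at most $n$ in $x$. If the first $k$ samples of $H$ vanish and $\operatorname{sc}(c)<k$, then $H=0$.*

*Proof.* By Lemma 3.1, condition (2.2) holds with $d=\lfloor(n-\varepsilon)/2\rfloor$ and $\xi_i=1-x_{\varepsilon+i-1}^2$. Suppose that $h:=\sum c_j\varphi_j\ne0$. Since $h$ vanishes at the first $\min\{k,L\}$ nodes and $L>d$, we have $k\le\deg h$. Corollary 2.4 gives $\operatorname{sc}(c)\ge k$, a contradiction. ■

Lemma 3.2 also covers expansions of the single order $\alpha$, by choosing $\beta=\alpha+\frac12$ and using only the polynomials $q_m$.

### 3.2 The uncertainty principle

**Theorem 3.3** *Let $H\ne0$ be a polynomial of degree $n$ with $M_T$ nonzero Chebyshev coefficients and $M_P$ nonzero Legendre coefficients. Then*

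$$M_T+M_P\ge\lfloor n/2\rfloor+2.$$

*Conversely, let $n=2m+\varepsilon$, and let $I_T,I_P\subset\{0,\dots,m\}$ both contain $m$. Suppose that $|I_T|+|I_P|=m+2$ and*

$$|I_T\cap[0,i]|+|I_P\cap[0,i]|\le i+1\quad(0\le i<m).$$

*Then some polynomial has exactly the Chebyshev degrees $2I_T+\varepsilon$ and the Legendre degrees $2I_P+\varepsilon$.*

*Proof.* Consider the part of $H$ with the parity of $n$. Subtracting its two expansions gives a nontrivial relation in the interleaved system of $(0,\frac12)$ with $D=\lfloor n/2\rfloor$. Corollary 2.4 yields the inequality.

For the converse, the $m+2$ polynomials $q_i$ $(i\in I_T)$ and $p_i$ $(i\in I_P)$ have degree at most $m$ and thus satisfy a nontrivial relation. After deletion of any one of them, the index set is admissible, and the remaining polynomials are independent by Theorem 2.3. Hence no coefficient of the relation vanishes. Separating the two families gives the required polynomial. ■

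The conditions of the converse hold whenever $I_T\setminus\{m\}$ and $I_P\setminus\{m\}$ partition $\{0,\dots,m-1\}$. Hence equality occurs in (1.3) for all positive $M_T,M_P$ with the right sum.

### 3.3 The sampling theorem

**Theorem 3.4** *Let $H$ and $\tilde H$ be expansions of parity $\varepsilon$, each a linear combination of at most $M$ polynomials from*

$$\{T_n,\ P_n:\ 0\le n\le2N-2\}.$$

*If their first $2M$ samples agree, then $H=\tilde H$. In this case both expansions contain the same terms of degree at least $4M-2$, with the same coefficients.*

*If $N\ge2M+\varepsilon$, then no $2M-1$ linear functionals determine all such polynomials $H$.*

*Proof.* The difference $H-\tilde H$ has the form (3.2) for the orders $(0,\frac12)$, with at most $2M$ nonzero coefficients. Thus $\operatorname{sc}(c)<2M$, and Lemma 3.2 gives $H=\tilde H$.

If $c\ne0$, Corollary 2.4 shows that $D+2\le2M$. Hence the two expansions can differ only in degrees up to $2D+\varepsilon\le4M-3$.

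If $N\ge2M+\varepsilon$, there are $2M$ Chebyshev polynomials of parity $\varepsilon$ and degree at most $2N-2$. Any $2M-1$ functionals annihilate a nonzero combination of them. This combination is the difference of two distinct $M$-sparse polynomials. ■

In particular, the $4M+1$ values at $x_{-2M},\dots,x_{2M}$ determine every polynomial with at most $M$ even and $M$ odd terms from the above set.

**Remark 3.5** Suppose that the coefficients of $H$ in the normalization (3.2) are nonnegative. Then every nonnegative coefficient vector for the same set of polynomials which reproduces the first $2M+1$ samples represents $H$. Indeed, subtracting the true vector leaves at most $M$ negative entries, hence at most $2M$ sign changes. So in this case $H$ can be found by linear programming, as for positive measures and Chebyshev systems in [3]. □

## 4 Extension to Gegenbauer and Jacobi polynomials

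### 4.1 Two arbitrary orders

Since $\mathrm d\nu_{\alpha+1}=y\,\mathrm d\nu_\alpha$, orthogonality gives

$$G_m^{(\alpha)}=G_m^{(\alpha+1)}+\rho_m\,G_{m-1}^{(\alpha+1)},\qquad \rho_m=\frac{\int(G_m^{(\alpha)})^2\,\mathrm d\nu_\alpha}{\int(G_{m-1}^{(\alpha+1)})^2\,\mathrm d\nu_{\alpha+1}}>0\quad(m\ge1).\tag{4.1}$$

Raising the order by one therefore replaces the coefficients $u_m$ by $u_m+\rho_{m+1}u_{m+1}$. This does not increase the number of sign changes. Indeed, inserting a positive combination of two neighbors between them creates none, and neither does deleting the old entries.

Consider an expansion of parity $\varepsilon$ with $M_\alpha$ terms of order $\alpha$ and $M_\beta$ terms of order $\beta\ge\alpha$, where $M_\alpha+M_\beta\ge1$. Raise the order $\alpha$ to $\gamma:=\alpha+\lfloor\beta-\alpha\rfloor$. We obtain a coefficient vector $c$ in the interleaved system of $(\gamma,\beta)$, or in the single order $\beta$ if $\gamma=\beta$. Each term of order $\beta$ inserts or alters one entry and adds at most two sign changes. Hence

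$$\operatorname{sc}(c)\le M_\alpha+2M_\beta-1.\tag{4.2}$$

**Theorem 4.1** *Let $-\frac12<\alpha<\beta$ with $\beta-\alpha\notin\mathbb Z$. If a nonzero polynomial of degree $n$ has $M_\alpha$ terms in the Gegenbauer basis of order $\alpha$ and $M_\beta$ terms in that of order $\beta$, then*

$$M_\alpha+2M_\beta\ge\lfloor n/2\rfloor+3.$$

*If $\beta-\alpha<1$, then even $M_\alpha+M_\beta\ge\lfloor n/2\rfloor+2$.*

*Proof.* Take the part with the parity of $n$ and subtract its two expansions. For $\beta-\alpha<1$, Corollary 2.4 applies directly. In general we use the vector $c$ constructed above. Its last nonzero entry belongs to the order $\beta$ and adds at most one sign change. Thus Corollary 2.4 gives

$$\lfloor n/2\rfloor+1\le\operatorname{sc}(c)\le M_\alpha+2M_\beta-2.\qquad\blacksquare$$

For the following sampling theorems we fix $A\in\mathbb N$ and assume:

$$\text{all orders lie in }[0,A],\qquad\text{all degrees are at most }n,\qquad N\ge n+A+1.\tag{4.3}$$

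**Theorem 4.2** *Let $H$ and $\tilde H$ be Gegenbauer expansions of parity $\varepsilon$ with at most $M$ terms each, which satisfy (4.3).*

*(i) Suppose that altogether only two orders $\alpha,\beta$ occur. If the first $4M$ samples agree, then $H=\tilde H$. For $|\alpha-\beta|<1$, the first $2M$ samples suffice.*

*(ii) Suppose that $H$ has a single order $\alpha$ and $\tilde H$ has a single order $\beta$. If the first $3M$ samples agree, then $H=\tilde H$. If in addition $\deg H\ge6M-4$, then $\alpha-\beta\in\mathbb Z$.*

*Proof.* We may assume that $\alpha\le\beta$. For $H-\tilde H$, the bound (4.2) is less than $4M$ in case (i) and less than $3M$ in case (ii). If $\beta-\alpha<1$, no order is raised and $\operatorname{sc}(c)<2M$. Since $\gamma\le A$, Lemma 3.2 gives $H=\tilde H$.

If $\beta-\alpha\notin\mathbb Z$ in (ii), then Theorem 4.1 yields $3M\ge\lfloor\frac12\deg H\rfloor+3$, that is, $\deg H\le6M-5$. ■

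By (4.1), the ambiguity modulo $\mathbb Z$ cannot be removed for $M\ge2$.

### 4.2 A different unknown order in every term

For more than two orders the sharp bound of Theorem 3.3 fails (see Example 5.3). We count sign changes instead by a discrete version of the Wronskian method in [12]. The *Casoratian* of sequences $e_1,\dots,e_i$ is the sequence

$$l\mapsto\det\big(e_j(l+s)\big)_{0\le s<i,\ 1\le j\le i}.$$

**Lemma 4.3** *For $j=1,\dots,K$, let $e_j(l)>0$ for $0\le l\le m_j$ and $e_j(l)=0$ for $l>m_j$. Assume that*

$$v_j(l)\,e_j(l+1)=u_j(l)\,e_j(l),\qquad v_j(l)>0\quad(l\in\mathbb N_0),$$

*with polynomials $u_j,v_j$ of degree at most $2$. Then every linear combination $f$ of $e_1,\dots,e_K$ satisfies $\operatorname{sc}(f)<3K^3$.*

*Proof.* 1. Let $m_1\ge\dots\ge m_K$. Denote by $W_i$ the Casoratian of $e_1,\dots,e_i$, with $W_0:=1$, and put $I_i:=\{l\in\mathbb N_0:\ l\le m_i-i+1\}$.

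Replacing $e_j(l)$ by $\lambda_j^l\,e_j(l)$, with all $\lambda_j$ close to $1$, preserves the assumptions and does not decrease $\operatorname{sc}(f)$. For $l\in I_i$, the value $W_i(l)$ becomes a nonzero polynomial in the $\lambda_j$, since all matrix entries are positive and distinct permutations give distinct monomials. Hence we may assume that $W_i$ has no zero on $I_i$.

Multiply column $j$ by $e_j(l)^{-1}\prod_{s=0}^{i-2}v_j(l+s)$. This shows that on $I_i$ the sequence $W_i$ has the sign of a polynomial of degree at most $z_i:=2i(i-1)$. So it changes sign at most $z_i$ times there.

2. Let $f_i$ be the Casoratian of $e_1,\dots,e_i,f$. Then $f_0=f$ and $f_K=0$. Since only the terms $e_j$ with $j\ge i$ contribute to the last column of $f_{i-1}$, we have $f_{i-1}(l)=0$ for $l>m_i$. For $l,l+1\in I_i$, the Desnanot–Jacobi identity gives

$$\frac{f_{i-1}(l+1)}{W_i(l+1)}-\frac{f_{i-1}(l)}{W_i(l)}=\frac{f_i(l)\,W_{i-1}(l+1)}{W_i(l)\,W_i(l+1)}.$$

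The right-hand side has at most $\operatorname{sc}(f_i)+3z_i$ sign changes, because $I_i\subset I_{i-1}$ for $i\ge2$ and $z_{i-1}\le z_i$.

A sequence has at most one sign change more than its difference sequence. Multiplication by $W_i$ adds at most $z_i$, and the positions outside $I_i$ add at most $i-1$. Therefore

$$\operatorname{sc}(f_{i-1})-\operatorname{sc}(f_i)\le4z_i+i=8i^2-7i<3\big(i^3-(i-1)^3\big).$$

Summation over $i=1,\dots,K$ proves the lemma. ■

**Lemma 4.4** *Let $(m_j,\alpha_j)$, $j=1,\dots,K$, be distinct pairs with $m_j\ge K^2$ and $\alpha_j\in[0,1)$. Then the polynomials $G_{m_j}^{(\alpha_j)}$ are linearly independent.*

*Proof.* Put $b_j:=m_j+\varepsilon+\alpha_j$. The polynomial $G_{m_j}^{(\alpha_j)}(1-z)$ is a nonzero multiple of ${}_2F_1(-m_j,b_j;\varepsilon+\frac12;z)$ (see [15, Chapter 18]). A linear dependence would therefore give

$$\sum_jc_j\,(-m_j)_l\,(b_j)_l=0\quad(l\in\mathbb N_0)$$

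with $c\ne0$. Hence the polynomial

$$\Omega(l):=\det\big((l-m_j)_s\,(l+b_j)_s\big)_{0\le s<K,\ 1\le j\le K}$$

vanishes for $l=0,\dots,K^2$. Its degree is at most $K(K-1)$, so $\Omega=0$.

For $l>\max m_j$ consider the sequences $g_j(l):=\Gamma(l-m_j)\Gamma(l+b_j)$. Their Casoratian is $\Omega\prod_jg_j=0$. Let $i$ be minimal such that the Casoratian of $g_1,\dots,g_i$ vanishes identically. That of $g_1,\dots,g_{i-1}$ is a positive factor times a nonzero polynomial, and hence has no large zeros. Consequently, for all large $l$, the sequence $g_i$ is a linear combination of $g_1,\dots,g_{i-1}$ with constant coefficients.

Such a relation is excluded by the independence of dissimilar hypergeometric terms (cf. [18]), which can be seen directly here. We have

$$g_j(l)=\Gamma(l)\,\Gamma(l+\varepsilon+\alpha_j)\,\frac{(l+\varepsilon+\alpha_j)_{m_j}}{(l-1)\cdots(l-m_j)}.$$

The rational factors belonging to one order $\alpha$ combine to a nonzero rational function, since there is a pole at the largest $m_j$ involved. Thus each order occurring in the relation contributes a nonzero constant times $\Gamma(l)^2\,l^{\alpha+r}(1+o(1))$ with some $r\in\mathbb Z$. Distinct orders in $[0,1)$ give distinct exponents, so these contributions cannot cancel. ■

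**Theorem 4.5** *Let*

$$H=\sum_{j}c_j\,C_{n_j}^{(\alpha_j)},\qquad\tilde H=\sum_{j}\tilde c_j\,C_{\tilde n_j}^{(\tilde\alpha_j)}$$

*be expansions of parity $\varepsilon$ with at most $M$ distinct terms each, which satisfy (4.3). If their first $24M^3$ samples agree, then $H=\tilde H$.*

*If in addition all orders lie in $[0,1)$ and all degrees are at least $8M^2$, then the two expansions have the same degrees, orders and coefficients.*

*Proof.* Set $\gamma:=\lfloor n/2\rfloor+A\in\mathbb N$. Gegenbauer's connection formula [15, (18.18.16)] states that

$$C_r^{(\alpha)}=\sum_{j=0}^{\lfloor r/2\rfloor}\frac{\gamma+r-2j}{\gamma}\,\frac{(\alpha)_{r-j}}{(\gamma+1)_{r-j}}\,\frac{(\alpha-\gamma)_j}{j!}\,C_{r-2j}^{(\gamma)}\quad(\alpha>0).$$

Take $r=2m+\varepsilon$ and $j=m-l$. Note that $C^{(\gamma)}_{2l+\varepsilon}(x)$ is a positive multiple of $(-1)^lx^\varepsilon G_l^{(\gamma)}(1-x^2)$. Hence the coefficient of $G_l^{(\gamma)}$ in $G_m^{(\alpha)}$ equals $\kappa\,\kappa_l\,e(l)$, where $\kappa\ne0$ does not depend on $l$, where $\kappa_l>0$ does not depend on $(m,\alpha)$, and where

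$$e(l):=\binom{\gamma-\alpha}{m-l}\frac{\Gamma(m+l+\varepsilon+\alpha)}{\Gamma(m+l+\varepsilon+\gamma+1)}\quad(0\le l\le m),\qquad e(l):=0\quad(l>m).$$

For $m\ge1$ this extends to $\alpha=0$ by continuity. For $m=0$ we may take $\alpha=A$, since $G_0^{(\alpha)}=1$.

As $\gamma-\alpha\ge m$, we have $e(l)>0$ for $0\le l\le m$. Further,

$$(\gamma-\alpha-m+l+1)(m+l+\varepsilon+\gamma+1)\,e(l+1)=(m-l)(m+l+\varepsilon+\alpha)\,e(l).$$

By Lemma 4.3 with $K\le2M$, the coefficients of $H-\tilde H$ with respect to the $G_l^{(\gamma)}$ have fewer than $24M^3$ sign changes. Condition (4.3) implies $n\le2N-2-\gamma$. Hence Lemma 3.2, applied to the single order $\gamma$, gives $H=\tilde H$. The second assertion follows from Lemma 4.4. ■

### 4.3 Arbitrary pairs of Jacobi bases

Let $P_n^{(a,b)}$ $(a,b>-1)$ be the Jacobi polynomials for the weight $(1-x)^a(1+x)^b$.

**Theorem 4.6** *Consider the Jacobi bases with parameters $(a,b)$ and $(a',b')$, and put*

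$$K:=1+\lfloor|a-a'|\rfloor+\lfloor|b-b'|\rfloor.$$

*For a nonzero polynomial $H$ of degree $n$, let $M$ and $M'$ be its numbers of terms in the two bases.*

*(i) If $a-a'$ and $b-b'$ are integers, then for every $n$ there is such an $H$ with $M+M'\le K+1$.*

*(ii) In all other cases, every such $H$ satisfies*

$$M+M'\ge\frac{n+2}{2K}.$$

*Proof.* As in (4.1), raising one parameter by $1$ turns a Jacobi polynomial into at most two terms of adjacent degrees. After $r$ such steps it has at most $r+1$ terms. Assertion (i) follows with $H=P_n^{(\min\{a,a'\},\min\{b,b'\})}$.

For (ii), raise the smaller of $a,a'$ and the smaller of $b,b'$ by integers until both differences lie in $(-1,1)$. They are not both zero, and $H$ now has at most $KM$ and $KM'$ terms.

If $b=b'$, then in the variable $y=1-x$ the quotient of the two weights is of the form (3.1). Corollary 2.4 gives $KM+KM'\ge n+2$. The case $a=a'$ is treated with $y=1+x$.

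Let both differences be nonzero. Denote by $u_0,\dots,u_n$ the coefficients of $H$ in the monic Jacobi basis with the intermediate parameters $(a',b)$. We compare this basis with that of $(a,b)$ in the variable $y=1-x$. The resulting relation has at least $n+1$ sign changes. Deleting the at most $KM$ entries which belong to $(a,b)$ leaves

$$\operatorname{sc}\big(((-1)^lu_l)_{l=0}^n\big)\ge n+1-2KM.$$

Comparison with $(a',b')$ in the variable $y=1+x$ gives in the same way

$$\operatorname{sc}\big((u_l)_{l=0}^n\big)\ge n+1-2KM'.$$

The two left-hand sides add up to at most $n$. Indeed, their sum equals $n$ if no $u_l$ vanishes, and replacing a zero by a nonzero number decreases neither of them. This proves (ii). ■

**Remark 4.7** Section 2 uses no property of $\mu$ beyond (2.1). For instance, two Laguerre bases whose parameters differ by a number in $(0,1)$ satisfy the sharp bound $M+M'\ge n+2$, by (3.1) and Corollary 2.4. □

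## 5 Examples

The following exact examples show the scope and the limits of the results.

**Example 5.1** The expansion in [19, Example 5.4] has the Legendre degrees $6,13,165,168,190$ and the Chebyshev degrees $60,120,175,178,200$. It was sampled at $79$ points of the grid with $N=200$. Seven terms are even and three are odd. By Theorem 3.4, the $27$ values at $x_{-13},\dots,x_{13}$ already determine this polynomial among all Legendre–Chebyshev expansions with at most seven even and three odd terms of degree at most $398$. □

**Example 5.2** The degree conditions in Theorem 3.4 cannot be weakened. The bound $2N-2$ is sharp, because

$$T_{2N-1}(x_i)=\pm\sin i\pi=0\quad(i\in\mathbb Z).$$

Further, Theorem 3.3 provides a relation with $2M$ terms and largest degree $4M-4+\varepsilon$. Splitting it into two halves gives two $M$-term expansions of one polynomial which differ in that degree. For $M=2$ and $\varepsilon=0$, the identity (1.2) is such a relation. □

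**Example 5.3** Direct calculation gives

$$64P_4(x)-35T_4(x)=40x^2-11=\frac{121}{9}\,C_2^{(9/11)}(x).$$

This relation of largest degree $4$ has three terms, with three different orders in $[0,1)$. With only two orders in $[0,1)$, Theorem 4.1 would require four terms. Thus the sharp bound does not extend to three orders. We do not know whether the number $24M^3$ in Theorem 4.5 can be replaced by a constant multiple of $M$. □
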